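\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,a4wide,xcolor,framed}
\usepackage[colorlinks,citecolor=purple,linkcolor=blue]{hyperref}
\colorlet{shadecolor}{gray!20}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\TW}{\mathcal{TW}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eqlaw}{\stackrel{\mathcal{L}}{=}}
\newcommand{\cvlaw}{\stackrel{\mathcal{L}}{\longrightarrow}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title[Max-divisibility between Tracy-Widom distributions]{Max-divisibility between\\ Tracy-Widom distributions}
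\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Barhoumi-Andr\'eani observed that a $GOE$ Tracy-Widom random variable is, in law, the maximum of ``half a copy'' of a $GUE$ one and of an independent remainder. We ask which Tracy-Widom distributions divide one another in this sense. For $\beta,\beta',a,\kappa>0$ with $\max\{a,\kappa\}\geq1$, we prove that $F_\beta(s)/F_{\beta'}(s/\kappa)^a$ is nondecreasing if and only if $\kappa^{3/2}\leq\beta'/\beta\leq\kappa^3/a$. As a consequence, all the Tracy-Widom distributions are obtained from a single marked Poisson process, by taking the largest mark over rectangles of area one.

The proof rests on two exact results in finite size. The first compares the $N$-th roots of the distribution functions of largest eigenvalues in Hermite, or in Laguerre, $\beta$-ensembles. It shows for instance that the point-to-line last passage time of size $2m$ with exponential weights is, in law, the maximum of two independent point-to-point times of size $m$ and of an independent remainder. The second states that the pressure of the Gaussian log-gas on a hard wall is a nondecreasing convex function of the square root of the temperature. It yields non-asymptotic two-sided Painlev\'e~II bounds on $F_\beta$ and $F_\beta'/F_\beta$ for every $\beta\geq1$.
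\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection{Motivations}

For $\beta>0$, the Tracy-Widom random variable $\TW_\beta$ is minus the lowest eigenvalue of the stochastic Airy operator $-\frac{d^2}{dx^2}+x+\frac{2}{\sqrt\beta}\dot B$ on $\R_+$, with Dirichlet condition \cite{RRV}. Write $F_\beta$ for its distribution function and $q>0$ for the Hastings-McLeod solution of the Painlev\'e II equation. In this normalisation (see \cite{BV} for $\beta=4$), the formulas of Tracy and Widom \cite{TW94,TW96} read $F_2(s)=\exp(-\int_s^\infty(x-s)q(x)^2dx)$ and
\begin{align}
F_1(s)&=F_2(s)^{1/2}\,\exp\Big(-\frac12\int_s^\infty q\Big),\label{Eq:GOE}\\
F_2(s)&=F_4(2^{-2/3}s)^2\,\cosh\Big(\frac12\int_s^\infty q\Big)^{-2}.\label{Eq:GSE}
\end{align}

If $X$ has distribution function $F_X$ and $a>0$, let $X^{(a)}$ have distribution function $F_X^a$. For integer $a$, this is the maximum of $a$ independent copies of $X$. In his study of \emph{max-independence structures}, Barhoumi-Andr\'eani \cite[\S~2.4]{BA} reads \eqref{Eq:GOE} as an identity
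\[
\TW_1\eqlaw\max\big\{\TW_2^{(1/2)},Q^{(1/2)}\big\}
\]
with independent terms, and uses it to carry his decomposition of $\TW_2$ over to $\TW_1$. He notes that the hyperbolic cosine obstructs the same argument for $\TW_4$. In the form \eqref{Eq:GSE}, however, the last factor is a distribution function, so that two rescaled copies of $\TW_4$ can be split off $\TW_2$. Both formulas are thus statements of divisibility for the operation $\max$.

\begin{definition}
Let $X,Y$ be real random variables. We say that $Y$ \emph{max-divides} $X$, and we write $Y\preceq X$, if $X\eqlaw\max\{Y,R\}$ for some $R$ independent of $Y$ with values in $[-\infty,+\infty)$.
\end{definition}

When $F_Y>0$, this means that $F_X/F_Y$ is nondecreasing. In reliability theory, $\preceq$ is called the reversed hazard rate order \cite[\S~1.B]{SS}. It is strictly stronger than stochastic domination.

\begin{question}\label{Q:Main}
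Are \eqref{Eq:GOE} and \eqref{Eq:GSE} accidents of the three classical ensembles? How many copies of $\TW_{\beta'}$, and at which scale, can be split off $\TW_\beta$?
\end{question}

Our answer is the following.

\begin{shaded}
\begin{theorem}[Max-divisibility between Tracy-Widom distributions]\label{Thm:Main}
Let $\beta,\beta',a,\kappa>0$ with $\max\{a,\kappa\}\geq1$. The following are equivalent:
\begin{enumerate}
\item[(i)] $\kappa\,\TW_{\beta'}^{(a)}\preceq\TW_\beta$;
\item[(ii)] $F_\beta(s)\leq F_{\beta'}(s/\kappa)^a$ for all $s\in\R$;
\item[(iii)] $\boxed{\kappa^{3/2}\leq\beta'/\beta\leq\kappa^3/a}$.
\end{enumerate}
\end{theorem}
\end{shaded}

The hypothesis $\max\{a,\kappa\}\geq1$ holds for any integer number of copies. It cannot be dropped (remark~\ref{Rk:Hypothesis}). For $\beta\leq\beta'$, the theorem has two extreme cases, from which the others follow:
\begin{align}
\TW_{\beta'}^{(\beta/\beta')}&\preceq\TW_\beta,\label{Eq:CornerT}\\
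(\beta'/\beta)^{2/3}\,\TW_{\beta'}^{(\beta'/\beta)}&\preceq\TW_\beta.\label{Eq:CornerN}
\end{align}
The first one extends \eqref{Eq:GOE} to all pairs of indices, and the second one extends \eqref{Eq:GSE}. The largest number of independent copies of a positive multiple of $\TW_{\beta'}$ that can be split off $\TW_\beta$ is therefore $\lfloor\beta'/\beta\rfloor$. The theorem also gives identities between the classical laws which are not apparent from \eqref{Eq:GOE} and \eqref{Eq:GSE}. For instance, with three independent terms and $\TW_2'\eqlaw\TW_2$,
\[
2^{-2/3}\,\TW_1\eqlaw\max\{\TW_2,\TW_2',R\}.
\]

The relation \eqref{Eq:CornerT} puts the whole family in a single max-independence structure.

\begin{shaded}
\begin{corollary}[One Poisson process for all $\beta$]\label{Cor:Poisson}
There is a Poisson process $\Pi$ on $[0,\infty)^2\times\R$ such that, for every $\beta>0$,
\[
\boxed{\TW_\beta\eqlaw\max\big\{x:\ (u,T,x)\in\Pi,\ u\leq\beta,\ T\leq1/\beta\big\}}
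\]
\end{corollary}
\end{shaded}

\subsection{Previous instances in the literature}

The closest result is due to Pedreira \cite{Ped}. By coupling stochastic Airy operators, she proved for $\beta<\beta'$ that $\TW_\beta$ stochastically dominates $\kappa\TW_{\beta'}$ if and only if $(\beta'/\beta)^{1/3}\leq\kappa\leq(\beta'/\beta)^{2/3}$. This is (ii)$\Leftrightarrow$(iii) for $a=1$, and our proof of (ii)$\Rightarrow$(iii) is her comparison of tails. Baslingker \cite{Bas} obtained stochastic dominations of this type for the Hermite and Laguerre ensembles of finite size. These results do not give an independent remainder. They do not give (ii) in the cases \eqref{Eq:CornerT} and \eqref{Eq:CornerN} either: at the scale $\kappa=1$, there is no stochastic domination between $\TW_\beta$ and $\TW_{\beta'}$, and at the scale $(\beta'/\beta)^{2/3}$ we raise the exponent from $1$ to its optimal value $\beta'/\beta$.

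For a \emph{fixed} $\beta$, Nikeghbali \cite{Nik} recently extended \cite{BA} by constructing independent random variables whose order statistics have, one at a time, the laws of the points of a $\beta$-ensemble or of the Airy$_\beta$ process. Baslingker, Krishnapur and Madiman \cite{BKM} proved that $\TW_\beta$ has a log-concave density. Question~\ref{Q:Main} is about the relation between different values of $\beta$, and we know of no instance of (i) with $\beta\neq\beta'$ in the literature other than \eqref{Eq:GOE}, \eqref{Eq:GSE} and their immediate consequences.

\subsection{Max-divisibility before rescaling}

Let $\Delta$ be the Vandermonde determinant and let $\alpha>0$. Denote by $\lambda_{N,\beta}$ and $\ell_{N,\beta,\alpha}$ the largest points of the Hermite and Laguerre ensembles, whose densities are proportional to
\[
|\Delta(x)|^\beta\prod_{i=1}^Ne^{-x_i^2/2}\quad\text{on }\R^N,\qquad
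|\Delta(x)|^\beta\prod_{i=1}^Nx_i^{\alpha-1}e^{-x_i}\quad\text{on }(0,\infty)^N.
\]

\subsubsection{Changing the size}

The relation \eqref{Eq:CornerN} is a limit of the following one.

\begin{shaded}
\begin{theorem}[$N$-th roots of largest eigenvalues]\label{Thm:Size}
Let $N,N'\geq1$ and $0<\beta\leq\beta'$ satisfy $\beta'(N'-1)\leq\beta(N-1)$, and let $0<\alpha'\leq\alpha$. Then
\[
\boxed{\lambda_{N',\beta'}^{(1/N')}\preceq\lambda_{N,\beta}^{(1/N)}}\qquad\text{and}\qquad
\boxed{\ell_{N',\beta',\alpha'}^{(1/N')}\preceq\ell_{N,\beta,\alpha}^{(1/N)}}
\]
\end{theorem}
\end{shaded}

The decomposition of the largest $GUE$ eigenvalue in \cite[thm.~3.1]{BA} says that $\lambda_{N,2}\preceq\lambda_{N+1,2}$. The case $\beta=\beta'$ above improves this to $\lambda_{N,\beta}^{(1+1/N)}\preceq\lambda_{N+1,\beta}$ for all $\beta$.

For another application, put i.i.d. exponential weights of mean $1$ on $\{1,2,\dots\}^2$. Let $L_m$ be the largest total weight of an up-right path from $(1,1)$ to $(m,m)$, and let $L_n^{\mathrm{line}}$ be the same for paths from $(1,1)$ to the line $\{i+j=n+1\}$.

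\begin{corollary}[Last passage percolation]\label{Cor:LPP}
If $n\geq2m-1$, then $L_m^{(n/m)}\preceq L_n^{\mathrm{line}}$. For $n=2m-1$, the exponent cannot be increased. For $n=2m$, one gets, with independent terms and $L_m'\eqlaw L_m$,
\[
L_{2m}^{\mathrm{line}}\eqlaw\max\{L_m,L_m',R_m\}.
\]
\end{corollary}

\subsubsection{Changing the temperature}

The random variable $\lambda_{N,\beta}/\sqrt\beta$ is the rightmost particle of the gas with energy $\frac12\sum_ix_i^2-\sum_{i<j}\log|x_i-x_j|$ at temperature $1/\beta$. Put $\tau:=\beta^{-1/2}$. The pressure of this gas on a hard wall at $s$, and its analogue at the edge, are
\[
p_N(s,\tau):=\frac1\beta\,\partial_s\log\Pp\big(\lambda_{N,\beta}/\sqrt\beta\leq s\big),\qquad
p_\infty(s,\tau):=\frac1\beta\,\frac{F_\beta'(s)}{F_\beta(s)}.
\]
The relation \eqref{Eq:CornerT} says that heating the gas increases the pressure. More is true.

\begin{shaded}
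\begin{theorem}[Monotonicity and convexity of the pressure]\label{Thm:Pressure}
For $1\leq N\leq\infty$, the function $p_N$ is jointly convex on $\R\times(0,\infty)$ and nondecreasing in $\tau$.
\end{theorem}
\end{shaded}

For $N=1$, this amounts to the convexity of the inverse Mills ratio \cite{Sam}. For $N=\infty$, it allows one to interpolate between, and extrapolate from, the Painlev\'e formulas.

\begin{corollary}[Painlev\'e II bounds]\label{Cor:Painleve}
Let $\beta\geq1$ and $t_\beta:=\frac{\sqrt{2/\beta}-1}{\sqrt2-1}$. For all $s\in\R$,
\[
\frac{F_\beta'(s)}{F_\beta(s)}=\frac\beta2\Big(\int_s^\infty q^2+\vartheta\,q(s)\Big),\qquad
F_\beta(s)=F_2(s)^{\beta/2}\exp\Big(-\frac{\beta\vartheta'}2\int_s^\infty q\Big),
\]
where $\vartheta=\vartheta(\beta,s)$ and $\vartheta'=\vartheta'(\beta,s)$ lie in the closed interval with endpoints $0$ and $t_\beta$.
\end{corollary}

\subsection{Organisation of the paper}

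Theorems \ref{Thm:Size} and \ref{Thm:Pressure} have the same starting point: the logarithmic derivative of the distribution function of the \emph{maximum} of the eigenvalues is given by a conditional expectation of their \emph{sum}.
\begin{itemize}
\item In section~\ref{Sec:Size}, we replace this sum by one entry of a tridiagonal matrix and propagate max-divisibility along a continued fraction. This proves theorem~\ref{Thm:Size}.
\item In section~\ref{Sec:Temp}, we compute the conditional expectation with a Langevin dynamics that preserves symmetric nondecreasing convex functions. This proves theorem~\ref{Thm:Pressure} for finite $N$.
\item In section~\ref{Sec:TW}, we pass to the limit and prove the statements on $\TW_\beta$.
\item Annex~\ref{Annex} contains the convergence of the scheme used in section~\ref{Sec:Temp}.
\end{itemize}

\section{Max-divisibility between ensembles of different sizes}\label{Sec:Size}

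\subsection{Prerequisites}\label{SubSec:Order}

One has $Y\preceq X$ if and only if
\begin{equation}\label{Eq:Cross}
F_X(x)F_Y(y)\leq F_X(y)F_Y(x)\qquad\text{for all }x\leq y.
\end{equation}
Necessity is clear. Conversely, \eqref{Eq:Cross} gives $F_X\leq F_Y$ when $y\to\infty$. One can then define $F_R:=F_X/F_Y$ on $\{F_Y>0\}$ and extend it to the left by its infimum.

From the definition or from \eqref{Eq:Cross}, the relation $\preceq$ is transitive and closed under convergence in law to real random variables, and $X^{(a)}\preceq X^{(b)}$ for $a\leq b$. It is preserved if one applies to both sides the operation $X\mapsto X^{(a)}$, an increasing map, or the conditioning on being at most $s$ (when this has positive probability).

We write $\gamma_\theta$ for a Gamma random variable of shape $\theta$ and scale $1$, with $\gamma_0:=0$. In sums and products, the random variables are independent. The next lemma collects closure properties of a classical kind (compare \cite[\S~1.B]{SS}), which we prove for completeness.

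\begin{lemma}\label{Lemma:Closure}
\leavevmode
\begin{enumerate}
\item[(a)] If $Y\preceq X$ and $Z$ has a positive log-concave density on $\R$, then $Y+Z\preceq X+Z$. If moreover $X,Y>0$, then $\gamma_\theta Y\preceq\gamma_\theta X$ for all $\theta\geq0$.
\item[(b)] If $D>0$ and $\overline F(v):=\Pp(D\geq v)$ is log-concave, then $\gamma_{\theta'}/D\preceq\gamma_\theta/D$ for $0\leq\theta'\leq\theta$.
\item[(c)] Let $U_1,\dots,U_k$ be independent with log-concave distribution functions. Let $\Psi:\R^k\to(-\infty,+\infty]$ be convex and nondecreasing in each variable. Then $x\mapsto\Pp(\Psi(U)\leq x)$ is log-concave.
\end{enumerate}
\end{lemma}

\begin{proof}
Recall that reweighting a probability measure on $\R$ by a nondecreasing function increases it stochastically.

(a) Write $F_X=F_YF_R$. Then $F_{X+Z}(t)/F_{Y+Z}(t)$ is the mean of the nondecreasing function $F_R$ under the density proportional to $v\mapsto f_Z(t-v)F_Y(v)$. For $t<t'$, the ratio $f_Z(t'-v)/f_Z(t-v)$ is nondecreasing in $v$. Hence this mean is nondecreasing in $t$. The second claim follows by taking logarithms, since for $\theta>0$ the density of $\log\gamma_\theta$ is $e^{\theta v-e^v}/\Gamma(\theta)$.

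(b) The case $\theta'=0$ is trivial. For $\theta>0$ and $0<x<y$, the quotient $\Pp(\gamma_\theta/D\leq x)/\Pp(\gamma_\theta/D\leq y)$ is the mean of $\psi(u):=\overline F(u/x)/\overline F(u/y)$ under the density proportional to $u^{\theta-1}e^{-u}\overline F(u/y)$ on $(0,\infty)$; here $0/0:=0$. Since $\log\overline F$ is concave and nonincreasing, $t\mapsto\log\overline F(e^t)$ is concave, so $\psi$ is nonincreasing. The quotient is thus nonincreasing in $\theta$, which is \eqref{Eq:Cross}.

(c) For $t<0$, let $\phi_i(t):=\inf\{x:\log F_{U_i}(x)\geq t\}$. Its epigraph is $\{(t,x):t<0,\ t\leq\log F_{U_i}(x)\}$, so $\phi_i$ is convex. One has $U\eqlaw(\phi_i(T_i))_i$, where the $T_i$ are independent with density $e^t$ on $(-\infty,0)$. The set $\{(t,x):\Psi(\phi_1(t_1),\dots,\phi_k(t_k))\leq x\}$ is convex. The claim follows since marginals of log-concave functions are log-concave \cite{Pre}.
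\end{proof}

\subsection{Comparison of Jacobi matrices}

Fix $\sigma\in\{0,1\}$ and $s\in\R$, with $s>0$ if $\sigma=0$. For $\theta\in[0,\infty)^{n-1}$, let $J$ be the symmetric tridiagonal $n\times n$ matrix with
\[
J_{jj}=\sigma g_j,\qquad J_{j,j+1}=\sqrt{G_j},
\]
where $g_j\sim\mathcal N(0,1)$ and $G_j\eqlaw\gamma_{\theta_j}$ are all independent. Let $A_j$ be the event that the block of $sI-J$ with indices $j,\dots,n$ is positive definite, and let $A_{n+1}$ be the sure event. Define
\[
X_n:=\sigma g_n,\qquad X_j:=\sigma g_j+\frac{G_j}{s-X_{j+1}}\quad\text{on }A_{j+1}.
\]
Then $s-X_j$ is the ratio of the determinants of two consecutive blocks, so $A_j=A_{j+1}\cap\{X_j<s\}$ by Sylvester's criterion.

Let $\xi_j$ have the law of $X_j$ given $A_{j+1}$, and let $D_j$ have the law of $s-\xi_{j+1}$ conditioned to be positive. Since $(g_j,G_j)$ is independent of the block with indices $j+1,\dots,n$,
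\begin{equation}\label{Eq:Recursion}
\xi_j\eqlaw\sigma g+\gamma_{\theta_j}/D_j,\qquad g\sim\mathcal N(0,1).
\end{equation}
This also holds for $j=n$ with $\theta_n:=0$ and $D_n:=1$. By descending induction, $\Pp(\xi_j<s)>0$ and $\Pp(\xi_j=s)=0$, so all these conditionings make sense. By \eqref{Eq:Recursion}, $F_{\xi_1}$ is differentiable at $s$. We set
\[
r_\sigma(s,\theta):=\frac{d}{dx}\log F_{\xi_1}(x)\Big|_{x=s},
\]
where the level $s$ in the definition of $\xi_1$ is kept fixed. Appending zeros to $\theta$ does not change the law of $\xi_1$.

\begin{shaded}
\begin{lemma}[Monotonicity in the shapes]\label{Lemma:Jacobi}
If $\theta_j'\leq\theta_j$ for all $j$, then $r_\sigma(s,\theta')\leq r_\sigma(s,\theta)$.
\end{lemma}
\end{shaded}

\begin{proof}
We first show by descending induction that $F_{\xi_j}$ is log-concave. This is clear for $j=n$. If it holds for $j+1$, then $s-D_j$ has the log-concave distribution function $F_{\xi_{j+1}}(\min\{x,s\})/F_{\xi_{j+1}}(s)$. The distribution function of $\sqrt{\gamma_{\theta_j}}$ is log-concave too. Indeed, this is trivial for $\theta_j=0$, and otherwise the density is proportional to $b^{2\theta_j-1}e^{-b^2}$ on $(0,\infty)$, which is log-concave if $\theta_j\geq\frac12$ and decreasing if $\theta_j<\frac12$. It remains to apply lemma~\ref{Lemma:Closure}(c) to $(g,\sqrt{\gamma_{\theta_j}},s-D_j)$ and to
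\[
\Psi(g,b,x):=\sigma g+\frac{(b_+)^2}{s-x}\ \text{ if }x<s,\qquad\Psi(g,b,x):=+\infty\ \text{ if }x\geq s.
\]
In particular, each $D_j$ satisfies the hypothesis of lemma~\ref{Lemma:Closure}(b).

Use primes for the objects attached to $\theta'$. We now show that $\xi_j'\preceq\xi_j$. For $j=n$ the two laws are equal. If $\xi_{j+1}'\preceq\xi_{j+1}$, then conditioning on $(-\infty,s)$ and applying $x\mapsto1/(s-x)$ gives $1/D_j'\preceq1/D_j$. By parts (a) and (b) of lemma~\ref{Lemma:Closure},
\[
\gamma_{\theta_j'}/D_j'\preceq\gamma_{\theta_j'}/D_j\preceq\gamma_{\theta_j}/D_j.
\]
If $\sigma=1$, we add $g$ and use (a) again. In both cases $\xi_j'\preceq\xi_j$. Finally, $F_{\xi_1}/F_{\xi_1'}$ is nondecreasing, and its logarithmic derivative at $s$ is $r_\sigma(s,\theta)-r_\sigma(s,\theta')$.
\end{proof}

\subsection{From one entry to the trace}

We use the matrix models of Dumitriu and Edelman \cite{DE}, in the following form.
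\begin{itemize}
\item \emph{Hermite.} Take $\sigma=1$, $n=N$ and $\theta_j^H:=\frac\beta2(N-j)$. The eigenvalues of $M:=J$ form the Hermite ensemble.
\item \emph{Laguerre.} Take $\sigma=0$, $n=2N$ and
\[
\theta^L_{2i-1}:=\alpha+\tfrac\beta2(N-i)\quad(1\leq i\leq N),\qquad\theta^L_{2i}:=\tfrac\beta2(N-i)\quad(1\leq i<N).
\]
Let $B$ be lower bidiagonal with $B_{ii}=\sqrt{G_{2i-1}}$ and $B_{i+1,i}=\sqrt{G_{2i}}$. The eigenvalues $x_i$ of $M:=BB^{\mathsf T}$ form the Laguerre ensemble. Those of $J$ are then $\pm\sqrt{x_i}$.
\end{itemize}
In both models, the squared first coordinates $w_1,\dots,w_N$ of the normalised eigenvectors of $M$ are Dirichlet$(\frac\beta2,\dots,\frac\beta2)$ and independent of the eigenvalues \cite{DE}. One has $M_{11}=\sum_iw_ix_i$, and the event $A_1$ only depends on the eigenvalues. Therefore
\begin{equation}\label{Eq:Trace}
\E(M_{11}\mid A_1)=\frac1N\,\E(\tr M\mid A_1).
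\end{equation}

\begin{shaded}
\begin{lemma}[The $N$-th root and the last pivot]\label{Lemma:Root}
For $s\in\R$ and $t>0$,
\begin{align*}
\frac1N\,\partial_s\log\Pp(\lambda_{N,\beta}\leq s)&=r_1(s,\theta^H),\\
\frac1N\,\partial_t\log\Pp(\ell_{N,\beta,\alpha}\leq t)&=t^{-1/2}\,r_0(\sqrt t,\theta^L).
\end{align*}
\end{lemma}
\end{shaded}

\begin{proof}
In the Hermite case, substitute $x_i=s-y_i$ in the integral defining $\Pp(\lambda_{N,\beta}\leq s)$. The domain no longer depends on $s$, and differentiating the weight gives
\[
\partial_s\log\Pp(\lambda_{N,\beta}\leq s)=-\E(\tr M\mid A_1).
\]
The standard Gaussian density satisfies $\varphi(v)=-\int_{-\infty}^vu\varphi(u)du$. By \eqref{Eq:Recursion},
\[
F_{\xi_1}'(s)=\E\,\varphi(s-\gamma_{\theta_1}/D_1)=-\E\big(g\,\mathbf 1_{\{g+\gamma_{\theta_1}/D_1<s\}}\big).
\]
Thus $r_1(s,\theta^H)=-\E(g_1\mid A_1)$. Since $M_{11}=g_1$, the claim follows from \eqref{Eq:Trace}.

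In the Laguerre case, let $s=\sqrt t$ and substitute $x_i=ty_i$. This produces the power $N\alpha+\frac\beta2N(N-1)=N\theta_1$ of $t$, so
\[
t\,\partial_t\log\Pp(\ell_{N,\beta,\alpha}\leq t)=N\theta_1-\E(\tr M\mid A_1).
\]
The density $\rho$ of $\gamma_{\theta_1}$ satisfies $v\rho(v)=\int_0^v(\theta_1-u)\rho(u)du$, a bounded function of $v$. Hence
\[
sF_{\xi_1}'(s)=\E\big(sD_1\,\rho(sD_1)\big)=\E\big((\theta_1-\gamma_{\theta_1})\mathbf 1_{\{\gamma_{\theta_1}/D_1<s\}}\big).
\]
Thus $s\,r_0(s,\theta^L)=\theta_1-\E(G_1\mid A_1)$. Since $M_{11}=G_1$, we conclude again by \eqref{Eq:Trace}.
\end{proof}

\subsection{Proof of theorem~\ref{Thm:Size} and of corollary~\ref{Cor:LPP}}

\begin{proof}[Proof of theorem~\ref{Thm:Size}]
The hypotheses imply $N'\leq N$ and, for $j\geq1$,
\[
\beta'(N'-j)=\beta'(N'-1)-\beta'(j-1)\leq\beta(N-1)-\beta(j-1)=\beta(N-j).
\]
In both ensembles, the shapes attached to $(N',\beta',\alpha')$, completed with zeros, are therefore at most those attached to $(N,\beta,\alpha)$. By lemmas~\ref{Lemma:Jacobi} and~\ref{Lemma:Root}, the quotient
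\[
\Pp(\lambda_{N,\beta}\leq s)^{1/N}\big/\,\Pp(\lambda_{N',\beta'}\leq s)^{1/N'}
\]
is nondecreasing on $\R$, and its Laguerre analogue is nondecreasing on $(0,\infty)$. This is \eqref{Eq:Cross}.
\end{proof}

\begin{proof}[Proof of corollary~\ref{Cor:LPP}]
One has $L_m\eqlaw\ell_{m,2,1}$ by \cite{Joh}. By \cite{BR} (see also \cite{FW}), $2L_n^{\mathrm{line}}$ has the law of the largest eigenvalue of $X^{\mathsf T}X$, where $X$ is an $(n+1)\times n$ matrix of independent standard real Gaussians; that is, $L_n^{\mathrm{line}}\eqlaw\ell_{n,1,1}$. Theorem~\ref{Thm:Size} applies as soon as $2(m-1)\leq n-1$.

A last passage time lies between the maximum and the sum of the weights on which it depends. When $s\to0^+$, this gives $\Pp(L_m\leq s)\asymp s^{m^2}$ and $\Pp(L_n^{\mathrm{line}}\leq s)\asymp s^{n(n+1)/2}$. Hence $L_m^{(a)}\preceq L_n^{\mathrm{line}}$ forces $am^2\leq n(n+1)/2$. For $n=2m-1$, this is $a\leq n/m$.
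\end{proof}

\section{Max-divisibility between ensembles at different temperatures}\label{Sec:Temp}

\subsection{The gas seen from the wall}

Fix $N<\infty$ and recall that $\beta=\tau^{-2}$. Let $\nu_{s,\tau}$ be the probability measure on $[0,\infty)^N$ with density proportional to
\[
|\Delta(y)|^\beta\exp\Big(-\frac\beta2\sum_i(y_i-s)^2\Big).
\]
It describes the distances $y_i=s-x_i$ of the particles to the wall. Its normalising constant equals $\Pp(\lambda_{N,\beta}/\sqrt\beta\leq s)$ up to a factor independent of $s$. Differentiating it gives
\begin{equation}\label{Eq:PressureSum}
p_N(s,\tau)=\int(y_1+\dots+y_N)\,\nu_{s,\tau}(dy)-Ns.
\end{equation}
For finite $N$, theorem~\ref{Thm:Pressure} is thus a particular case of the following one.

\begin{shaded}
\begin{theorem}[Convex comparison of log-gases with a wall]\label{Thm:Convex}
Let $f:\R^N\to\R$ be Lipschitz, symmetric, convex and nondecreasing in each variable. Then $(s,\tau)\mapsto\int f\,d\nu_{s,\tau}$ is jointly convex on $\R\times(0,\infty)$ and nondecreasing in $\tau$.
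\end{theorem}
\end{shaded}

We shall see $\tau$ as the amplitude of the noise in a Langevin dynamics. Comparing diffusions by propagating convexity is a classical idea \cite{Haj}, as is the use of an Euler scheme for this purpose \cite{Pag}. The difficulty here is that the force on a given particle is not a convex function of the configuration. What is convex is the total force on the $k$ particles farthest from the wall, and this leads us to majorisation. At zero temperature and without a wall, the preservation of majorisation is related to a theorem of Borcea and Br\"and\'en \cite{BB} on real-rooted polynomials.

\subsection{Prerequisites}

Let $\W:=\{y\in\R^N:y_1\geq\dots\geq y_N\}$, and let $y^\downarrow\in\W$ be the nonincreasing rearrangement of $y\in\R^N$. Put $S_k(y):=y_1+\dots+y_k$. For $y,z\in\W$, write $y\trianglelefteq z$ if $S_k(y)\leq S_k(z)$ for all $k\leq N$ (weak majorisation). We use two standard facts \cite[ch.~3]{MOA}:
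\begin{enumerate}
\item[(M1)] $y\mapsto S_k(y^\downarrow)$ is convex on $\R^N$ and nondecreasing in each variable;
\item[(M2)] if $f:\R^N\to\R$ is symmetric, convex and nondecreasing in each variable, then $y\trianglelefteq z$ implies $f(y)\leq f(z)$.
\end{enumerate}

We soften both the wall and the repulsion. For $0<\delta\leq1$ and $x_-:=\max\{-x,0\}$, let
\[
H_s(y):=\sum_i\Big(\frac{(y_i-s)^2}2+\frac{((y_i)_-)^2}{2\delta}\Big)-\sum_{i<j}\log\big(\delta+|y_i-y_j|\big),
\]
and let $\nu^\delta_{s,\tau}$ be the probability measure on $\R^N$ with density proportional to $e^{-\beta H_s}$. The force $b:=-\nabla H_s$ is defined at the points with distinct coordinates. It extends continuously from the interior of $\W$ to $\W$, where it equals
\[
b_i(y)=s-y_i+\frac{(y_i)_-}\delta+\sum_{j>i}\frac1{\delta+y_i-y_j}-\sum_{j<i}\frac1{\delta+y_j-y_i}.
\]
Put $C:=1+\delta^{-1}+N\delta^{-2}$ and, for $0<h\leq1/(2C)$ and $y\in\W$,
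\[
\Phi_s(y):=y+h\,b(y).
\]

\begin{shaded}
\begin{lemma}[One step of the drift]\label{Lemma:Step}
\leavevmode
\begin{enumerate}
\item[(a)] $\Phi_s$ maps $\W$ into $\W$ and is $(1-h)$-Lipschitz for the Euclidean norm.
\item[(b)] For each $k$, $(y,s)\mapsto S_k(\Phi_s(y))$ is convex on $\W\times\R$.
\item[(c)] If $y\trianglelefteq z$, then $\Phi_s(y)\trianglelefteq\Phi_s(z)$.
\end{enumerate}
\end{lemma}
\end{shaded}

\begin{proof}
(a) The interaction between the particles $i$ and $i+1$ contributes a positive term to $b_i-b_{i+1}$. The other terms add up to at least $-C(y_i-y_{i+1})$. As $hC\leq1$, the order of the coordinates is preserved.

The map $\Phi_s$ is continuous and piecewise smooth on the convex set $\W$, with Jacobian matrix $I-h\nabla^2H_s$. This Hessian is the sum of a diagonal matrix with entries in $[1,1+\delta^{-1}]$ and of the Laplacian of the complete graph with edge weights in $[0,\delta^{-2}]$. Its spectrum lies in $[1,C]$, so the Jacobian matrix has norm at most $1-h$.

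(b) The forces between the first $k$ particles cancel in $S_k$, which leaves
\begin{equation}\label{Eq:PartialSum}
S_k(\Phi_s(y))=(1-h)S_k(y)+hks+\frac h\delta\sum_{i\leq k}(y_i)_-+h\sum_{i\leq k<j}\frac1{\delta+y_i-y_j}.
\end{equation}
Every term is convex.

(c) Fix $k$. A subgradient of \eqref{Eq:PartialSum} at $y$ is the vector $c$ given by
\begin{align*}
c_i&=1-h\Big(1+\frac{\mathbf 1_{\{y_i<0\}}}\delta+\sum_{j>k}\frac1{(\delta+y_i-y_j)^2}\Big)&&(i\leq k),\\
c_j&=h\sum_{i\leq k}\frac1{(\delta+y_i-y_j)^2}&&(j>k).
\end{align*}
Since $y\in\W$, each of these two expressions is nonincreasing in its index. The first one is at least $1-hC\geq\frac12$, and the second one lies in $[0,\frac12]$. Hence $c_1\geq\dots\geq c_N\geq c_{N+1}:=0$. Summation by parts gives
\[
S_k(\Phi_s(z))-S_k(\Phi_s(y))\geq\sum_ic_i(z_i-y_i)=\sum_i(c_i-c_{i+1})\big(S_i(z)-S_i(y)\big)\geq0.\qedhere
\]
\end{proof}

\subsection{Proof of theorem~\ref{Thm:Convex}}

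Let $\zeta$ be a standard Gaussian vector of $\R^N$. For $(y,s,\tau)\in\R^N\times\R\times\R$, define
\begin{equation}\label{Eq:Scheme}
f_0^h(y,s,\tau):=f(y),\qquad f_{n+1}^h(y,s,\tau):=\E\,f_n^h\big(\Phi_s(y^\downarrow)+\tau\sqrt{2h}\,\zeta,\,s,\,\tau\big).
\end{equation}
By induction, $f_n^h$ is symmetric in $y$ and even in $\tau$. Since $y\mapsto y^\downarrow$ is $1$-Lipschitz, lemma~\ref{Lemma:Step}(a) gives
\begin{equation}\label{Eq:Lip}
\Lip\big(f_n^h(\cdot,s,\tau)\big)\leq(1-h)^n\Lip(f).
\end{equation}

We claim that $f_n^h$ is jointly convex in $(y,s,\tau)$ and nondecreasing in each $y_i$. This holds for $n=0$. Suppose that it holds for $n$. Then
\[
\widetilde f(z,s,\tau):=\E\,f_n^h(z+\tau\sqrt{2h}\,\zeta,s,\tau)
\]
is jointly convex, symmetric in $z$ and nondecreasing in each $z_i$. By (M2), it is nondecreasing for $\trianglelefteq$. Moreover $f_{n+1}^h(y,s,\tau)=\widetilde f(\Phi_s(y^\downarrow),s,\tau)$, so $f_{n+1}^h$ is nondecreasing in each $y_i$ by (M1) and lemma~\ref{Lemma:Step}(c).

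Let now $(y,s,\tau)=u(y',s',\tau')+(1-u)(y'',s'',\tau'')$ with $u\in[0,1]$. By (M1), $y^\downarrow\trianglelefteq u\,y'^\downarrow+(1-u)y''^\downarrow$. Parts (c) and then (b) of lemma~\ref{Lemma:Step} give
\[
\Phi_s(y^\downarrow)\ \trianglelefteq\ \Phi_s\big(u\,y'^\downarrow+(1-u)y''^\downarrow\big)\ \trianglelefteq\ u\,\Phi_{s'}(y'^\downarrow)+(1-u)\Phi_{s''}(y''^\downarrow),
\]
and these three vectors belong to $\W$ by part (a). The monotonicity of $\widetilde f$ for $\trianglelefteq$, followed by its joint convexity, yields
\[
f_{n+1}^h(y,s,\tau)\leq u\,f_{n+1}^h(y',s',\tau')+(1-u)f_{n+1}^h(y'',s'',\tau'').
\]
This proves the claim. Being convex and even in $\tau$, the function $f_n^h$ is also nondecreasing in $\tau\geq0$.

Fix $y$ with distinct coordinates. By lemma~\ref{Lemma:Euler} in the annex and by dominated convergence, for all $s\in\R$ and $\tau>0$,
\[
\lim_{t\to\infty}\lim_{n\to\infty}f_n^{t/n}(y,s,\tau)=\int f\,d\nu^\delta_{s,\tau},\qquad
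\lim_{\delta\to0}\int f\,d\nu^\delta_{s,\tau}=\int f\,d\nu_{s,\tau}.
\]
Convexity and monotonicity are preserved by pointwise limits, which ends the proof.\qed

\section{Max-divisibility between Tracy-Widom distributions}\label{Sec:TW}

\subsection{Prerequisites}

Ram\'irez, Rider and Vir\'ag \cite[thms.~1.1 and 1.3]{RRV} proved that, for every $\beta>0$,
\begin{equation}\label{Eq:RRV}
\sqrt2\,N^{1/6}\big(\lambda_{N,\beta}/\sqrt\beta-\sqrt{2N}\big)\cvlaw\TW_\beta\qquad(N\to\infty),
\end{equation}
and that, when $s\to+\infty$,
\begin{equation}\label{Eq:Tails}
\log\big(1-F_\beta(s)\big)\sim-\tfrac23\beta s^{3/2},\qquad\log F_\beta(-s)\sim-\tfrac1{24}\beta s^3.
\end{equation}
By \cite[cor.~5]{BKM}, $\TW_\beta$ has a log-concave density. By \eqref{Eq:Tails}, its support is $\R$, so $F_\beta$ is positive and of class $\mathcal C^1$.

\subsection{The two extreme cases}

\begin{proof}[Proof of theorem~\ref{Thm:Pressure} for $N=\infty$, and of \eqref{Eq:CornerT}]
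Let $s_N(x):=\sqrt{2N}+x/(\sqrt2N^{1/6})$. This affine map does not depend on $\beta$. By \eqref{Eq:RRV}, for $\eta>0$,
\[
\frac1\beta\log\frac{F_\beta(s+\eta)}{F_\beta(s)}=\lim_{N\to\infty}\frac1{\sqrt2N^{1/6}}\int_0^\eta p_N\big(s_N(s+x),\tau\big)\,dx.
\]
The left-hand side is thus jointly convex in $(s,\tau)$ and nondecreasing in $\tau$. Dividing by $\eta$ and letting $\eta\to0$ gives the same for $p_\infty$. In particular, for $\beta\leq\beta'$, the quotient $F_\beta^{1/\beta}/F_{\beta'}^{1/\beta'}$ is nondecreasing, which is \eqref{Eq:CornerT}.
\end{proof}

\begin{proof}[Proof of \eqref{Eq:CornerN}]
Let $\beta\leq\beta'$ and $N':=1+\lfloor\beta(N-1)/\beta'\rfloor$. Theorem~\ref{Thm:Size} gives $\lambda_{N',\beta'}^{(N/N')}\preceq\lambda_{N,\beta}$. Apply to both sides the increasing map
\[
\chi_N(x):=\sqrt2\,(\beta N)^{1/6}\big(x-\sqrt{2\beta N}\big).
\]
By \eqref{Eq:RRV}, $\chi_N(\lambda_{N,\beta})\cvlaw\beta^{2/3}\TW_\beta$. Since $\beta'N'=\beta N+O(1)$, one has $\sqrt{2\beta'N'}-\sqrt{2\beta N}=O(N^{-1/2})$, and so $\chi_N(\lambda_{N',\beta'})\cvlaw\beta'^{2/3}\TW_{\beta'}$. Finally $N/N'\to\beta'/\beta$. In the limit,
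\[
\beta'^{2/3}\,\TW_{\beta'}^{(\beta'/\beta)}\preceq\beta^{2/3}\,\TW_\beta.\qedhere
\]
\end{proof}

\subsection{Proof of theorem~\ref{Thm:Main}}

The implication (i)$\Rightarrow$(ii) is immediate.

Assume (ii). The left tails in \eqref{Eq:Tails} give $\beta\geq a\beta'\kappa^{-3}$. Moreover,
\[
1-F_\beta(s)\geq1-F_{\beta'}(s/\kappa)^a\geq\min\{a,1\}\big(1-F_{\beta'}(s/\kappa)\big),
\]
so the right tails give $\beta\leq\beta'\kappa^{-3/2}$. This is (iii).

Assume (iii). It implies $\kappa^{3/2}\geq a$. Together with $\max\{a,\kappa\}\geq1$, this gives $\kappa\geq1$. The intermediate index $\beta'':=\kappa^{3/2}\beta$ therefore satisfies $\beta\leq\beta''\leq\beta'$. By \eqref{Eq:CornerT} for the pair $(\beta'',\beta')$ and by \eqref{Eq:CornerN} for the pair $(\beta,\beta'')$,
\[
\TW_{\beta'}^{(\beta''/\beta')}\preceq\TW_{\beta''},\qquad\kappa\,\TW_{\beta''}^{(\beta''/\beta)}\preceq\TW_\beta.
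\]
By \S~\ref{SubSec:Order}, it follows that $\kappa\TW_{\beta'}^{(a^*)}\preceq\TW_\beta$ with $a^*:=\beta''^2/(\beta\beta')=\kappa^3\beta/\beta'$. Since $a\leq a^*$, (i) holds.\qed

\subsection{Proof of the corollaries}

\begin{proof}[Proof of corollary~\ref{Cor:Poisson}]
By theorem~\ref{Thm:Pressure}, for each $x\in\R$, the function $T\mapsto p_\infty(x,\sqrt T)$ is nonnegative, continuous and nondecreasing on $(0,\infty)$. There is thus a measure $m_x$ on $[0,\infty)$, possibly with an atom at $0$, such that $m_x([0,T])=p_\infty(x,\sqrt T)$ for all $T>0$. Let $\Pi$ be a Poisson process with intensity $du\,m_x(dT)\,dx$. The probability that $\Pi$ has no point in $[0,\beta]\times[0,1/\beta]\times(s,\infty)$ is
\[
\exp\Big(-\beta\int_s^\infty p_\infty(x,\beta^{-1/2})\,dx\Big)=F_\beta(s).\qedhere
\]
\end{proof}

\begin{proof}[Proof of corollary~\ref{Cor:Painleve}]
Fix $s$ and define $\vartheta$ by $2p_\infty(s,\tau)=\int_s^\infty q^2+\vartheta\,q(s)$. As a function of $\tau$, it is convex and nondecreasing. By the formula for $F_2$ and by \eqref{Eq:GOE}, it equals $0$ at $\tau=2^{-1/2}$ and $1$ at $\tau=1$. The affine function of $\tau$ with these two values is $t_\beta$. Hence $0\leq\vartheta\leq t_\beta$ if $1\leq\beta\leq2$, and $t_\beta\leq\vartheta\leq0$ if $\beta\geq2$. The second formula follows by integrating the first one over $(s,\infty)$.
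\end{proof}

\subsection{Final remarks}

\begin{remark}\label{Rk:Hypothesis}
Theorem~\ref{Thm:Main} fails without the hypothesis $\max\{a,\kappa\}\geq1$. Take $\beta'=\beta$, $\kappa<1$ and $a=\kappa^3$, so that (iii) holds. The white noise is almost surely form-bounded with respect to the Airy operator \cite[\S~2]{RRV}. Hence, when $\beta\to\infty$, $\TW_\beta$ converges in law to the largest zero $z_1<0$ of the Airy function. For $z_1<s<\kappa z_1$, one then has $F_\beta(s)\to1$ and $F_\beta(s/\kappa)^a\to0$, so (ii) is false for large $\beta$. We do not determine when (i) holds if both $a<1$ and $\kappa<1$.
\end{remark}

\begin{remark}
By \eqref{Eq:CornerT}, $-\beta^{-1}\log F_\beta(s)$ decreases to a limit $I(s)$ when $\beta\to\infty$, and $F_\beta\leq e^{-\beta I}$ for every $\beta$. In corollary~\ref{Cor:Poisson}, $I(s)$ is the mean number of points of $\Pi$ in $[0,1]\times\{0\}\times(s,\infty)$. The large deviations of $\TW_\beta$ for large $\beta$, studied by Comtet, Le Doussal and Smith \cite{CLS}, thus describe the layer of $\Pi$ at temperature zero.
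\end{remark}

Our identities are identities in law. In the spirit of the almost sure constructions asked for in \cite[\S~3.2]{BA}, one is led to the following problem.

\begin{question}
Can the three independent terms in $L_{2m}^{\mathrm{line}}\eqlaw\max\{L_m,L_m',R_m\}$ be produced from the exponential weights by a combinatorial construction?
\end{question}

\appendix
\renewcommand{\appendixname}{Annex}
\section{Convergence of the Euler scheme}\label{Annex}

The force $b$ jumps on the hyperplanes $\{y_i=y_j\}$, so we include a proof of the convergence used in section~\ref{Sec:Temp}. Set $b:=0$ on these hyperplanes. Then $b$ has linear growth and is continuous outside a closed Lebesgue-null set.

\begin{lemma}\label{Lemma:Euler}
Fix $\delta\in(0,1]$, $s\in\R$, $\tau>0$ and a symmetric Lipschitz function $f$, and define $f_n^h$ by \eqref{Eq:Scheme}. If $y$ has distinct coordinates, then
\[
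\lim_{t\to\infty}\lim_{n\to\infty}f_n^{t/n}(y,s,\tau)=\int f\,d\nu^\delta_{s,\tau}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: continuity in the drift.} Let $\mathbb W_y$ be the law of $y+\tau\sqrt2\,B$ on $\mathcal C([0,t],\R^N)$, where $B$ is a Brownian motion. Let $v$ be a progressively measurable drift with $|v_u(\omega)|\leq K(1+\sup_{u'\leq u}|\omega_{u'}|)$. Its Girsanov exponential has mean $1$ \cite[cor.~3.5.16]{KS}. It is the density of a law $\mathbb Q_y^v$ under which $d\omega_u=v_u\,du+\tau\sqrt2\,dB_u$ for a Brownian motion $B$. By Gronwall's lemma, the second moment of $\omega_t$ under $\mathbb Q_y^v$ is bounded uniformly over such $v$.

Suppose that $v^n\to v$ almost everywhere for $du\otimes\mathbb W_y$, with the same $K$. By dominated convergence, $v^n\to v$ in $L^2(du\otimes\mathbb W_y)$, so the exponentials converge in probability. By Scheff\'e's lemma, they converge in $L^1$. With the moment bound, it follows that the expectation of $g(\omega_t)$ under $\mathbb Q_y^{v^n}$ tends to its expectation under $\mathbb Q_y^v$, for every measurable $g$ of linear growth.

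\emph{Step 2: the limit $n\to\infty$.} Let $P_tg(y)$ be the expectation of $g(\omega_t)$ for the drift $v_u=b(\omega_u)$. Let $h=t/n$ and $v^n_u:=b(\omega_{h\lfloor u/h\rfloor})$. Under $\mathbb Q_y^{v^n}$, the points $Y_k:=\omega_{kh}$ satisfy $Y_{k+1}=Y_k+hb(Y_k)+\tau\sqrt{2h}\,\zeta_k$ with independent standard Gaussian vectors $\zeta_k$. Almost surely, each $Y_k$ has distinct coordinates, so $Y_k+hb(Y_k)$ is a permutation of $\Phi_s(Y_k^\downarrow)$. By symmetry, $\E f(Y_n)=f_n^{t/n}(y,s,\tau)$. Step 1 shows that this tends to $P_tf(y)$. By \eqref{Eq:Lip}, for $y,y'$ with distinct coordinates,
\begin{equation}\label{Eq:Contraction}
|P_tf(y)-P_tf(y')|\leq e^{-t}\Lip(f)\,|y-y'|.
\end{equation}

\emph{Step 3: the limit $t\to\infty$.} The function $H_s$ is the sum of a function with Lipschitz gradient and of a Lipschitz function. Let $H^\varepsilon$ be its convolution with an even, smooth, compactly supported approximation of the identity. Then $\nabla H^\varepsilon$ is Lipschitz, $H^\varepsilon\to H_s$ uniformly, and $-\nabla H^\varepsilon\to b$ almost everywhere with a uniform linear bound. The measure $e^{-\beta H^\varepsilon}dy$ is invariant for the Langevin diffusion with smooth drift $-\nabla H^\varepsilon$ and noise $\tau\sqrt2\,dB$. Letting $\varepsilon\to0$ and using step 1 with bounded $g$, we find that $\nu^\delta_{s,\tau}$ is invariant for $P_t$. Integrating \eqref{Eq:Contraction} in $y'$ then gives
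\[
\Big|P_tf(y)-\int f\,d\nu^\delta_{s,\tau}\Big|\leq e^{-t}\Lip(f)\int|y-y'|\,\nu^\delta_{s,\tau}(dy'),
\]
which tends to $0$ as $t\to\infty$.
\end{proof}

\end{document}
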